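# A relaxation approach to UBPPs based on Poincaré reweighting: the trade-off between running time and approximation ratio

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how well an unconstrained binary polynomial program (UBPP) of degree $2d\ge4$ in $n$ variables can be approximated in a given time, with objective values measured from their mean. We round a Lasserre relaxation of order $O(r)$ in time $n^{O(r)}$ and obtain, up to logarithmic factors, the ratio $n^d/r^{\alpha}+n^{d-1}$. Here $\alpha=3/2$ for quartics and $\alpha=5/4$ for every higher even degree. The main tool is that every solution of the relaxation can be reweighted to satisfy a Poincaré inequality for polynomials. The reweighting is a second-order stationary point of a quartic function on a sphere. We also prove matching conditional lower bounds. The term $n^{d-1}$ is necessary under the exponential time hypothesis. The exponents $3/2$ and $5/4$ are optimal unless cubic forms on the sphere can be maximized within a constant factor in subexponential time, which would refute the tensor PCA conjecture.

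**Keywords** UBPP · Lasserre relaxation · rounding · Poincaré inequality · subexponential algorithms

**Mathematics Subject Classification** 90C27 · 90C22 · 68W25

## 1 Introduction

The subject of this paper is the unconstrained binary polynomial program
$$
\vartheta^*:=\max_{x\in\{-1,1\}^n}\vartheta(x),\tag{1}
$$
where $\vartheta$ has degree at most $2d$ and $d\ge2$ is fixed. It includes all weighted Boolean constraint satisfaction problems of arity $2d$. Let $\bar\vartheta$ be the average of $\vartheta$ over the cube. Following Håstad and Venkatesh [7], we say that an algorithm has *ratio* $\Gamma$ if, with probability at least $2/3$, it returns a point $\hat x$ with
$$
\vartheta(\hat x)-\bar\vartheta\ge(\vartheta^*-\bar\vartheta)/\Gamma .
$$
For a multilinear form, $\bar\vartheta=0$ and this is the usual approximation ratio.

For quadratics, semidefinite programming gives the ratio $O(\log n)$ [5]. For cubic forms, Khot and Naor [12] obtained $O(\sqrt{n/\log n})$. Hsieh, Kothari, Pesenti and Trevisan [9] obtained $O(\sqrt{n/r})$ in time $2^{O(r)}{\rm poly}(n)$ and extended their method to forms of odd degree. These results use decoupling, which fails in even degree, and [9] singles out the even case as an open problem. The guarantees for even degree in [4, 8] concern $\max|\vartheta|$ or the range of $\vartheta$, and so allow an output far below the mean. For problem (1) itself, random sampling has ratio $O(n^d)$ [7]. Combining it with the additive error bound for correlation rounding [11] gives $O(n^d/\sqrt r)$ in time $n^{O(r)}$.

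Qian and Pan [16] approach (1) by lifting it to a semidefinite program and penalizing the difference between the trace and the spectral norm. They thus drive the lifted matrix towards rank one by increasing its largest eigenvalue. Their bound on the objective value depends on the iterates. This leaves the question of what a relaxation approach to (1) can guarantee in advance, and at what cost.

In Section 4 we give, for every $1\le r\le n$, an algorithm with running time $n^{O(r)}$ and ratio
$$
O\Big((\log n)^{d+1/2}\Big(\frac{n^d}{r^{\alpha_d}}+n^{d-1}\Big)\Big),\qquad
\alpha_d:=\begin{cases}3/2,&d=2,\\ 5/4,&d\ge3;\end{cases}\tag{2}
$$
see Theorem 2. In Section 5 we show, under the two hypotheses named in the abstract, that the best exponent of $n$ in a ratio achievable in time $2^{O(n^\delta)}$, $0<\delta<1$, is exactly
$$
d-\min\{\alpha_d\delta,\,1\}.\tag{3}
$$
For quartics, the ratio thus falls from $n^2$ to $n$ as the time grows to about $2^{n^{2/3}}$. Its exponent then stays constant until the time is nearly exponential.

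Our approach keeps from [16] the idea of increasing the spectral norm of a moment matrix. We do so by polynomial reweighting, and we stop when a spectral gap appears, which can happen long before the matrix has rank one. In a suitable basis this gap implies a Poincaré inequality (Theorem 1), which bounds all the cumulants that we need. The objective then reduces to a Gaussian term, a term linear in the third cumulant, and a small remainder. Both terms can be realized by true random vectors.

Polynomial reweighting is due to Barak, Kothari and Steurer [1]. It extends the conditioning used in [3] to make the covariance of linear functions small. Linearizing a hypercontractive inequality to get a spectral gap is a classical idea, as is iterating a Poincaré inequality over derivatives. The truncation of Gaussian vectors follows [5]. The lower bounds use large blocks of interchangeable variables, whose one-sided behaviour is familiar from Max-Cut on the complete graph (see [2]). To our knowledge, Theorem 1 and the trade-off (2)–(3) are new.

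## 2 Notation and preliminaries

We write $k:=2d$ and assume $n\ge3$. The letter $C$ and the symbol $O(\cdot)$ refer to constants that depend only on $d$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm of a tensor by $\|\cdot\|_F$. For a symmetric tensor $T$, we write $T(a)$ and $T(a,b)$ for its contractions with one and two vectors.

The cumulants of a random vector $z$ are the symmetric tensors $\kappa_j$ in the formal series $\log\mathbb E e^{\langle\xi,z\rangle}=\sum_j\langle\kappa_j,\xi^{\otimes j}\rangle/j!$. They satisfy
$$
\mathbb E z^{\otimes j}=\sum_{\pi}\bigotimes_{B\in\pi}\kappa_{|B|},\tag{4}
$$
where $\pi$ runs over the partitions of $\{1,\dots,j\}$. The same definition and identity apply to any normalized linear functional in place of $\mathbb E$.

We first normalize the objective. Replace $\vartheta(x)$ by $\vartheta(x_0x)-\bar\vartheta$, with one new binary variable $x_0$, and reduce modulo $x_i^2=1$. This preserves ratios and makes the polynomial even, without raising its degree above $k$. After scaling, a nonconstant objective becomes
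$$
p=p_2+p_4+\dots+p_k,\qquad p_j(x)=\langle P_j,x^{\otimes j}\rangle,\qquad \mathbb E p(x)^2=1,
$$
where $x$ is uniform on the cube. Each $P_j$ is symmetric, vanishes when two indices coincide, and has $\|P_j\|_F\le1$. In particular $|p|\le Cn^d$ on $[-1,1]^n$. Since $p$ is multilinear, any point of $[-1,1]^n$ can be moved to a vertex, one coordinate at a time, without decreasing $p$.

**Lemma 1** (cf. [7]) *A uniformly random vertex has $p(x)\ge1/C$ with probability at least $1/C$.*

*Proof* Bonami's inequality gives $\mathbb Ep^4\le9^k$, so $\mathbb E|p|\ge3^{-k}$ by Hölder's inequality. As $\mathbb Ep=0$, the positive part of $p$ has mean at least $3^{-k}/2$ and second moment at most $1$. Apply the Paley–Zygmund inequality. ∎

Fix an integer $1\le r\le n$ and put
$$
z:=\sqrt{r/n}\,x,\qquad R:=20r,\qquad \eta:=200^{-r},\qquad \ell:=2R+k .
$$
Let $\mathcal P_j$ be the space of real polynomials in $z$ of degree at most $j$, not reduced modulo any relation. We use the Bombieri–Fock inner product $\langle f,g\rangle_B:=\sum_\nu\nu!\,f_\nu g_\nu$, where $\nu$ runs over multi-indices. The adjoint of multiplication by $g$ is the differential operator $g(\partial)$. A form $\langle S,z^{\otimes j}\rangle$ with symmetric $S$ has squared norm $j!\|S\|_F^2$. Part (i) of the next lemma is a known identity [14].

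**Lemma 2** *For $q\in\mathcal P_k$ and $s\in\mathcal P_R$, the following statements hold.*

(i) $\|qs\|_B^2=\sum_\nu\frac1{\nu!}\|(\partial^\nu q)(\partial)s\|_B^2$.

(ii) $\|qs\|_B\le Cr^{k/2}\|q\|_B\|s\|_B$.

(iii) $\sum_\nu\frac1{\nu!}\|\partial^\nu q\|_B^2\le2^k\|q\|_B^2$.

*Proof* Leibniz' rule gives $q(\partial)(qs)=\sum_\nu\frac1{\nu!}(\partial^\nu q)\cdot(\partial^\nu q)(\partial)s$. Pairing with $s$ and taking adjoints proves (i). Symmetrization does not increase the Frobenius norm, so forms of degrees $i$ and $j$ satisfy $\|fg\|_B^2\le\binom{i+j}{i}\|f\|_B^2\|g\|_B^2$. Splitting $q$ into its homogeneous parts proves (ii). For (iii), the monomial $q_\mu z^\mu$ contributes $2^{|\mu|}\mu!\,q_\mu^2$ to the left side, and there are no cross terms. ∎

We use the Lasserre relaxation of order $\ell$ with the objective imposed as a constraint. Given $\beta$, it asks for a linear functional $L$ on $\mathcal P_{2\ell}$ with
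$$
L[1]=1,\qquad L[(x_i^2-1)h]=0,\qquad L[h^2]\ge0,\qquad L[(p-\beta)h^2]\ge0\tag{5}
$$
for all $i$ and all $h$ for which the argument lies in $\mathcal P_{2\ell}$. This is a semidefinite system of size $n^{O(r)}$, and it is feasible if $\beta\le\max p$. Under $L$ we may replace $\|z\|^2$ by $r$.

**Lemma 3** *Let $L$ satisfy (5), $f\in\mathcal P_R$ and $h\in\mathcal P_{R+k}$. Then $L[f^2h^2]\le e^{2r}\|f\|_B^2\|h\|_B^2$. If all monomials of $h$ have degree above $R$, the factor $e^{2r}$ can be replaced by $\eta^2$.*

*Proof* Let $J$ be the set of degrees occurring in $h$. Apply Lagrange's identity to the vectors $(\sqrt{\nu!}\,h_\nu)$ and $(z^\nu/\sqrt{\nu!})$, indexed by $|\nu|\in J$. It shows that $\|h\|_B^2\sum_{j\in J}\|z\|^{2j}/j!-h^2$ is a sum of squares. Hence
$$
L[f^2h^2]\le L[f^2]\,\|h\|_B^2\sum_{j\in J}r^j/j!.
$$
In the same way $L[f^2]\le e^r\|f\|_B^2$. Finally, $\sum_{j>R}r^j/j!\le2^{-R}e^{2r}$ and $e^{3r}2^{-R}\le\eta^2$. ∎

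## 3 Stationary points of the reweighting model

Fix $L$ satisfying (5) and consider the model
$$
\max\big\{\Phi(s):=L[s^4]\ :\ s\in\mathcal P_R,\ \|s\|_B=1\big\}.\tag{6}
$$
When $\Phi(s)>0$, define a positive semidefinite operator $M_s$ on $\mathcal P_R$ by
$$
\langle h,M_sh'\rangle_B=L[s^2hh']/\Phi(s).
$$
Thus $\Phi(s)M_s$ is the moment matrix of $L$ reweighted by $s^2$. By the Cauchy–Schwarz inequality, the optimal value of (6) is the largest spectral norm of such a matrix. We only need an approximate second-order stationary point.

**Definition 1** A unit vector $s\in\mathcal P_R$ is *stable* if $\Phi(s)\ge1$, $\|M_ss-s\|_B\le\eta$, and $\langle h,M_sh\rangle_B\le\frac25\|h\|_B^2$ for all $h\in\mathcal P_R$ orthogonal to $s$.

For a stable $s$ we put $\mathcal E[q]:=L[s^4q]/\Phi(s)$ for $q\in\mathcal P_{2k}$. This functional is normalized, is nonnegative on squares, respects the relations $x_i^2=1$, and has $\mathcal E[p]\ge\beta$.

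**Theorem 1** *Let $s$ be stable. Every $q\in\mathcal P_k$ with $\mathcal E[q]=0$ satisfies*
$$
\mathcal E[q^2]\le\sum_{\nu\ne0}\frac1{\nu!}\,\mathcal E[(\partial^\nu q)^2]+Cr^{-k}\|q\|_B^2 .\tag{7}
$$

*Proof* On $\mathcal P_{R+k}$ define the semi-inner product $(h,h')_s:=L[s^2hh']/\Phi(s)$, with seminorm $|\cdot|_s$. Note that $|s|_s=1$ and $|sq|_s^2=\mathcal E[q^2]$. Let $\Pi$ be the orthogonal projection onto $\mathcal P_R$. Lemma 3 gives $|h-\Pi h|_s\le\eta\|h\|_B$.

With respect to $\mathbb Rs\oplus s^\perp$, the diagonal blocks of $M_s$ have norms $1$ and at most $2/5$, and the off-diagonal block has norm at most $\eta$. So $\|M_s\|\le1+\eta$. Writing $h=\Pi h+(h-\Pi h)$, we obtain for all $h\in\mathcal P_{R+k}$
$$
|(s,h)_s-\langle s,h\rangle_B|\le2\eta\|h\|_B,\qquad |h|_s\le(1+2\eta)\|h\|_B,\tag{8}
$$
$$
|h|_s\le(\sqrt{2/5}+\eta)\|h\|_B+|\langle s,h\rangle_B| .\tag{9}
$$
Take $h=sq$. Since $(s,sq)_s=\mathcal E[q]=0$, these inequalities give
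$$
\mathcal E[q^2]^{1/2}\le(\sqrt{2/5}+3\eta)\|sq\|_B\le0.65\,\|sq\|_B.\tag{10}
$$

Next let $g\in\mathcal P_k$ and $f:=g(\partial)s$. By (8) and Lemma 2(ii),
$$
\|f\|_B^2=\langle s,gf\rangle_B\le(sg,f)_s+2\eta\|gf\|_B
\le\big(1.01\,\mathcal E[g^2]^{1/2}+C\eta r^{k/2}\|g\|_B\big)\|f\|_B .
$$
Since $\eta^2r^k\le Cr^{-k}$, it follows that
$$
\|g(\partial)s\|_B^2\le1.1\,\mathcal E[g^2]+Cr^{-k}\|g\|_B^2.\tag{11}
$$
Square (10), expand $\|sq\|_B^2$ by Lemma 2(i), and apply (11) with $g=\partial^\nu q$. As $1.1\cdot0.65^2<1/2$, Lemma 2(iii) yields
$$
\mathcal E[q^2]\le\frac12\sum_\nu\frac1{\nu!}\mathcal E[(\partial^\nu q)^2]+Cr^{-k}\|q\|_B^2 .
$$
Moving the term $\nu=0$ to the left proves (7). ∎

From now on, $\kappa_1,\dots,\kappa_k$ are the cumulants of $z$ under $\mathcal E$. The constraint $\|z\|^2=r$ alone gives only $\|\kappa_j\|_F=O(r^{j/2})$. At a stable point, the exponent of $r$ does not grow with $j$.

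**Proposition 1** *Let $s$ be stable. Then*

(i) $\|\kappa_j(\xi)\|_F\le C\|\xi\|$ *for $2\le j\le k$ and all $\xi\in\mathbb R^n$;*

(ii) $\|\kappa_j\|_F\le C\sqrt r$ *for $1\le j\le k$.*

*Proof* For $j\le k$, the Cauchy–Schwarz inequality gives
$$
\|\mathcal E z^{\otimes j}\|_F^2\le\mathcal E\|z\|^{2j}=r^j.\tag{12}
$$
Define an operator on $\mathcal P_k$ by $\mathcal A:=\sum_{j\le k}\langle\mathcal Ez^{\otimes j},\partial^{\otimes j}\rangle/j!$. It commutes with derivatives, and $(\mathcal Aq)(0)=\mathcal E[q]$. Its term of index $0$ is the identity. Its term of index $j$ lowers the degree by $j$ and has norm at most $Cr^{j/2}$. The Neumann series for $\mathcal A^{-1}$ is therefore finite, and $\|\mathcal A^{-1}\|\le Cr^{k/2}$.

We claim that every form $f$ of degree $j\le k$ satisfies
$$
\mathcal E[(\mathcal A^{-1}f)^2]\le C\|f\|_B^2.\tag{13}
$$
This is clear for $j=0$. For $j\ge1$, the polynomial $q=\mathcal A^{-1}f$ has $\mathcal E[q]=f(0)=0$ and $\partial^\nu q=\mathcal A^{-1}\partial^\nu f$. So (13) follows by induction from (7) and Lemma 2(iii). The case $j=1$ says that $\kappa_2\preceq CI$.

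Let $\psi(\zeta):=\mathcal Ee^{\langle\zeta,z\rangle}$. As formal series in $\zeta$, through degree $k-1$,
$$
\mathcal A^{-1}e^{\langle\zeta,z\rangle}=\frac{e^{\langle\zeta,z\rangle}}{\psi(\zeta)},\qquad
\mathcal E\big[\langle\xi,z\rangle\,\mathcal A^{-1}e^{\langle\zeta,z\rangle}\big]=\langle\xi,\nabla\log\psi(\zeta)\rangle .
$$
Compare the terms of degree $j-1\ge1$. For every symmetric tensor $S$ of order $j-1$ we get
$$
\langle\kappa_j(\xi),S\rangle=\mathcal E\big[\langle\xi,z-\kappa_1\rangle\,\mathcal A^{-1}\langle S,z^{\otimes(j-1)}\rangle\big],
$$
where $\kappa_1$ could be inserted because the second factor has mean zero. By (13) and the Cauchy–Schwarz inequality, $\|\kappa_j(\xi)\|_F^2\le C\langle\xi,\kappa_2\xi\rangle$. This proves (i). Summing over an orthonormal basis gives $\|\kappa_j\|_F^2\le C\,{\rm tr}\,\kappa_2\le Cr$. The case $j=1$ of (ii) is (12). ∎

## 4 Relaxation approach based on model (6)

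The rounding uses only the first three cumulants. Let $K$ be a sufficiently large constant depending on $d$, and put
$$
\tau:=\frac1{K\sqrt{\log n}},\qquad \Omega:=r^{3/2-\alpha_d},\qquad T:=\tau\kappa_3,\qquad W:=\sum_{i=1}^nT(e_i)^2 .
$$
Thus $\Omega=1$ for $d=2$ and $\Omega=r^{1/4}$ for $d\ge3$. By Proposition 1(i),
$$
\langle\xi,W\xi\rangle=\|T(\xi)\|_F^2\le C\tau^2\|\xi\|^2\le\tfrac14\|\xi\|^2.\tag{14}
$$
Let $a,b,a',b',g,g'$ be independent standard Gaussian vectors in $\mathbb R^n$. Define
$$
w:=\begin{cases}T(a,b)+T(a',b')+\big(\tfrac12I-T(a)^2-T(b)^2\big)^{1/2}g,&d=2,\\[2pt]
T(a,b)+\big(\tfrac12I-W\big)^{1/2}g,&d\ge3,\end{cases}
$$
$$
v:=\tfrac12(a+b)+w,\qquad u:=\frac{\kappa_1+\kappa_2^{1/2}g'}{\sqrt r},\qquad
y^1:=\tau\sqrt n\,u,\qquad y^2:=\tau(\Omega u+v).\tag{15}
$$
For $d=2$, the matrix under the square root can have a negative eigenvalue. We then take a complex symmetric square root, and moments are formed without conjugation. We set $[y]:=y$ if $y\in[-1,1]^n$, and $[y]:=0$ otherwise.

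> **Algorithm 1** (Relaxation approach based on (6))
>
> For each power of two $\beta\in[1/C,\,Cn^d]$ for which (5) is feasible:
> 1. Compute a solution $L$ of (5), and a stable point $s$ by Algorithm A.
> 2. Draw $Cn^{d+1}$ independent copies of each of $[y^1]$, $[y^2]$ and a uniform vertex.
>
> Take the best point drawn and move it to a vertex without decreasing $p$.

> **Algorithm A** (Ascent method for (6))
>
> Set $s=1$ and $t=\eta e^{-2r}/C_0$, with $C_0$ a large absolute constant. While $s$ is not stable:
> 1. If $\|M_ss-s\|_B>\eta$, let $h$ be the unit vector along $M_ss-s$. Otherwise let $h$ be a unit top eigenvector of the compression of $M_s$ to $s^\perp$, with sign chosen so that $\langle h,M_ss\rangle_B\ge0$.
> 2. Replace $s$ by $s\cos t+h\sin t$.

**Remark 1** **(a)** Running times omit a factor polynomial in the input length.

**(b)** We present the algorithms in exact arithmetic. The moments of $x$ in (5) lie in $[-1,1]$, so the ellipsoid method gives $n^{Cr}$ bits of accuracy in time $n^{O(r)}$. Mixing in a tiny multiple of the uniform distribution restores $L[h^2]\ge0$ exactly. The last constraint of (5) is used only for $h=s^2$, whose coefficients are at most $n^{O(r)}$. Its error therefore changes $\beta$ negligibly.

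**Proposition 2** *Algorithm A stops after $2^{O(r)}$ iterations.*

*Proof* Initially $\Phi(s)=1$. In both cases of step 1 we have $h\perp s$, because $\langle s,M_ss\rangle_B=1$. Lemma 3 and the Cauchy–Schwarz inequality give $|L[s^{4-j}h^j]|\le e^{2r}$. So, as long as $\Phi(s)\ge1$,
$$
\frac{\Phi(s\cos t+h\sin t)}{\Phi(s)}=1+4t\langle h,M_ss\rangle_B+\big(6\langle h,M_sh\rangle_B-2\big)t^2+O(e^{2r}t^3).
$$
In the first case $\langle h,M_ss\rangle_B>\eta\ge t$. In the second case the linear term is nonnegative and the coefficient of $t^2$ exceeds $2/5$. Either way, $\Phi$ grows by a factor of at least $1+t^2/5$. Since $\Phi\le e^{2r}$, there are $O(r/t^2)$ iterations. ∎

The next lemma explains the choice of $v$. It is proved in Appendix A.

**Lemma 4** *The vector $v$ has mean $0$, covariance $I$ and third cumulant $\frac32T$. If $d=2$, its fourth cumulant is zero. If $d\ge3$, its cumulants of orders $3,\dots,k$ have Frobenius norm at most $C\sqrt r$.*

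**Lemma 5** *For $y=y^1$ and $y=y^2$ we have $|\mathbb Ep(y)-\mathbb Ep([y])|\le C$.*

*Proof* The tail bound for matrix Gaussian series [17, Theorem 4.1] states that
$$
\mathbb P(\|T(a)\|\ge t)\le2n\exp\big(-t^2/(2\|W\|)\big).
$$
By (14), $\|T(a)\|$ has bounded moments of every fixed order. For large $K$, the norms of $T(a)$, $T(b)$ and $T(a')$ are all at most $1/2$, except with probability $n^{-k}/2$. In that case the square root in $w$ is real and has norm at most $1$.

The vectors $\sqrt n\,u$, $\Omega u$, $a$ and $b$ have Gaussian coordinates with second moments at most $1$, since $\mathbb Eu_i^2=\mathcal E[z_i^2]/r=1/n$. The same holds for each summand of $w$, conditionally on its matrix factor, when that factor is real and has norm at most $1$. A union bound gives $\mathbb P(y\notin[-1,1]^n)\le n^{-k}$ for large $K$.

Moreover, $\mathbb E|p(y)|^2\le C\,\mathbb E(1+\|y\|^{2k})\le Cn^k$. Since $p(0)=0$, the Cauchy–Schwarz inequality finishes the proof. ∎

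We can now prove the main result.

**Theorem 2** *For every $d\ge2$ and $1\le r\le n$, Algorithm 1 runs in time $n^{O(r)}$ and has ratio*
$$
\Gamma=C(\log n)^{d+1/2}\big(n^dr^{-\alpha_d}+n^{d-1}\big).
$$
*Moreover, (5) is infeasible whenever $\beta>\Gamma\max p$.*

*Proof* The running time follows from Proposition 2. Fix any feasible $\beta$, with corresponding $L$ and $s$, and put
$$
\mathsf V:=\max\{1,\ \mathbb Ep([y^1]),\ \mathbb Ep([y^2])\}.
$$
Since $|p|\le Cn^d$ on $[-1,1]^n$, a copy of $p([y^i])$ is at least its mean minus $1$ with probability at least $1/(Cn^d)$. Together with Lemma 1, this shows that step 2 finds a value of at least $\mathsf V/C$ with probability at least $2/3$. In particular $\mathsf V\le C\max p$. The algorithm tries some feasible $\beta\ge\frac12\max p$. Both assertions therefore follow from
$$
\beta\le C\tau^{-k-1}n^d\big(r^{-\alpha_d}+n^{-1}\big)\mathsf V.\tag{16}
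$$
To prove (16), define
$$
\mathsf G:=\mathbb Ep_k(u),\qquad \mathsf H:=\binom k3\big\langle P_k,\ \kappa_3\otimes\mathbb Eu^{\otimes(k-3)}\big\rangle .
$$
The vector $u$ is Gaussian with $\mathbb E\|u\|^2=1$, so $\|\mathbb Eu^{\otimes j}\|_F\le C$ for $j\le k$.

*Step 1: the relaxation.* Expand $\mathcal E[p_k(z)]$ by (4). The partitions whose blocks all have size at most two sum to $r^{k/2}\mathsf G$. Those with one block of size three and all other blocks of size at most two sum to $r^{(k-3)/2}\mathsf H$. Every other partition has at most $k-3$ blocks, and so contributes $O(r^{(k-3)/2})$ by Proposition 1(ii). For $j\le k-2$, (12) gives $|\mathcal E[p_j(x)]|\le n^{d-1}$. Since $p_k(x)=(n/r)^dp_k(z)$, we obtain
$$
\beta\le\mathcal E[p]\le n^d\big(\mathsf G+r^{-3/2}\mathsf H+Cr^{-3/2}+Cn^{-1}\big).\tag{17}
$$

*Step 2: the vector $y^1$.* We have $\mathbb Ep(y^1)\ge\tau^kn^d\mathsf G-Cn^{d-1}$. By Lemma 5,
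$$
\mathsf G\le C\tau^{-k}n^{-1}\mathsf V.\tag{18}
$$

*Step 3: the vector $y^2$.* Expand $\mathbb Ev^{\otimes i}$ by (4). A block of size one contributes zero. A block of size two contributes the identity matrix, whose contraction with any $P_j$ vanishes. Let $Y_i$ be the sum over the partitions whose blocks all have size at least three. Since $u$ and $v$ are independent,
$$
\mathbb Ep_j(\Omega u+v)=\sum_{i=0}^j\binom ji\Omega^{j-i}\big\langle P_j,\ Y_i\otimes\mathbb Eu^{\otimes(j-i)}\big\rangle .
$$
Here $Y_0=1$, $Y_1=Y_2=0$ and $Y_3=\frac32\tau\kappa_3$. If $d=2$, then $Y_4=0$. If $d\ge3$, each block contributes a factor of norm at most $C\sqrt r=C\Omega^2$. In that case $\|Y_3\|_F\le C\Omega^2$, and $\|Y_i\|_F\le C\Omega^{2\lfloor i/3\rfloor}\le C\Omega^{i-2}$ for $i\ge4$.

In both cases, every term other than $(j,i)=(k,0)$ and $(k,3)$ is $O(\Omega^{k-2})$. Hence
$$
\mathbb Ep(y^2)\ge\tau^k\big(\Omega^k\mathsf G+\tfrac32\tau\Omega^{k-3}\mathsf H\big)-C\Omega^{k-2}.
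$$
Put $\theta:=2\Omega^3/(3\tau r^{3/2})$. Using Lemma 5 and $\Omega r^{-3/2}=r^{-\alpha_d}$, we get
$$
\theta\,\mathsf G+r^{-3/2}\mathsf H\le C\tau^{-k-1}r^{-\alpha_d}\mathsf V.\tag{19}
$$

*Step 4: conclusion.* If $\theta\le1$, add $1-\theta$ times (18) to (19) and substitute into (17). This gives (16). If $\theta>1$, then $\Omega^3\le r^{3/4}$ implies $r^{3/4}<1/\tau$, so $r^{\alpha_d}\le\tau^{-2}$. Now (16) follows from $\beta\le\mathcal E[p]\le Cn^d$. ∎

## 5 Lower bounds

For $0<\delta<1$, let $e_d(\delta)$ be the infimum of all $e$ such that some randomized algorithm for (1) has ratio $O(n^e)$ and running time $2^{O(n^\delta)}$. Theorem 2 with $r=\lceil n^\delta/\log n\rceil$ shows that $e_d(\delta)$ is at most the quantity (3). For the converse we use two hypotheses. Call a problem of dimension $D$ *exponentially hard* if, for every $\varepsilon>0$, no randomized algorithm solves it in time $2^{O(D^{1-\varepsilon})}$.

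**(Q)** There is $\gamma>0$ for which the following problem is exponentially hard. Given a symmetric $D\times D$ matrix $A$ with $\|A\|\le1$, decide whether $\min_{t\in\{-1,1\}^D}\langle t,At\rangle$ is at most $-\gamma D$ (yes) or at least $\gamma D$ (no).

**(C)** The following problem is exponentially hard. Given a cubic form $\phi$ on $\mathbb R^D$, decide whether $\max_{\|y\|=1}\phi(y)$ is at least $4$ (yes) or at most $1$ (no).

Hypothesis (Q) is a standard consequence of the randomized exponential time hypothesis (ETH). Indeed, sparsification [10], quasilinear PCPs [6] and the linear reductions of [15] make Max-Cut with a constant gap exponentially hard on graphs of bounded degree. One takes for $A$ a scaled and shifted negative Laplacian.

Hypothesis (C) follows from the conjectured trade-off for tensor PCA [13, 18]. That conjecture predicts that detecting a rank-one spike in a Gaussian 3-tensor is exponentially hard when the spike is any fixed multiple of the injective norm of the noise. We do not know whether (C) follows from ETH.

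**Theorem 3** *Let $d\ge2$ and $0<\delta<1$.*

(i) *Under (Q), $e_d(\delta)\ge d-\min\{2\delta,1\}$.*

(ii) *Under (C), $e_d(\delta)\ge d-\alpha_d\delta$ whenever $\alpha_d\delta<1$.*

*Consequently, under both hypotheses, $e_d(\delta)=d-\min\{\alpha_d\delta,1\}$.*

*Proof* After padding, $D$ is a power of $4$. Let $N$ be a power of $4$ and let $n=2ND$. Let $\omega$ be the sum of the first $ND$ binary variables, divided by $\sqrt{ND}$. Split the other variables into $D$ blocks of size $N$, and let $y_i$ be the sum of block $i$, divided by $\sqrt N$. Under the uniform distribution, $\omega,y_1,\dots,y_D$ are independent and symmetric. They have variance one and bounded moments of every fixed order.

Each reduction produces a polynomial $F(\omega,y)$ of degree at most $2d$ with two properties:

- on a no-instance, $F\ge0$ at all vertices and $\mathbb EF\le C_1$, for a fixed constant $C_1$;
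- on a yes-instance, $F\le-B$ at some vertex.

An algorithm with ratio below $B/C_1$ then decides the instance. Run it on $-F$ to get $\hat x$, and answer yes if $\mathbb EF\notin[0,C_1]$ or $F(\hat x)<0$. This test never accepts a no-instance. On a yes-instance with $\mathbb EF\in[0,C_1]$, the guarantee gives $\mathbb EF-F(\hat x)>C_1$, so the test accepts.

**(i)** First take $N=1$ and
$$
F=\omega^{2d-2}\langle y,Ay\rangle/D .
$$
For $d=2$ this is a product of two quadratics in separate variables, the form of the quartic test problems in [16]. Both properties hold with $B=\gamma D^{d-1}$. Since $n=2D$, we get $e_d(\delta)\ge d-1$.

For general $N$, put $\sigma:=\omega/\sqrt D$ and
$$
F=\frac{\omega^{2d-4}}D\Big(\sigma^2\langle y,Ay\rangle+(1+\gamma^{-1})\sum_{i}(y_i^2-\sigma^2)^2\Big).
$$
Its mean is bounded. To check that $F\ge0$ on a no-instance, we may assume $\sigma=1$, because the bracket is homogeneous in $(\sigma,y)$. Let $t$ be the sign vector of $y$ and $\rho:=\|y-t\|$. Then $\sum_i(y_i^2-1)^2\ge\rho^2$, while
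$$
\langle y,Ay\rangle\ge\gamma D-2\sqrt D\rho-\rho^2\ge-(1+\gamma^{-1})\rho^2.
$$
On a yes-instance with witness $t$, the vertex with $\omega=\sqrt{ND}$ and $y=\sqrt N\,t$ gives $B=\gamma(ND)^d/D^2$.

Now let $\delta<\delta'<1$ and choose $N$ so that $D=\Theta(n^{\delta'})$. A ratio $O(n^e)$ with $e<d-2\delta'$ would solve the problem in time $2^{O(D^{\delta/\delta'})}$. Letting $\delta'\downarrow\delta$ gives $e_d(\delta)\ge d-2\delta$.

**(ii)** Let $\delta<\delta'<1/\alpha_d$ and again take $D=\Theta(n^{\delta'})$. Define
$$
Q:=\omega^2\|y\|^2+(\|y\|^2-D)^2-\omega\phi(y),
$$
$$
F:=\begin{cases}D^{-3/2}Q+\omega^2+2,&d=2,\\[2pt]
\omega^{2d-6}\big(D^{-5/4}\omega^2Q+\omega^4+2D^{-2}\phi(y)^2\big),&d\ge3.\end{cases}
$$

Consider a no-instance, so that $|\phi(y)|\le\|y\|^3$. If $\|y\|^2\ge2D$, then
$$
Q\ge\omega^2\|y\|^2+\tfrac14\|y\|^4-|\omega|\|y\|^3\ge0.
$$
If $\|y\|^2\le2D$, then $\phi^2\le8D^3$ and $Q\ge-|\omega\phi|$. Young's inequality gives
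$$
D^{-3/2}|\omega\phi|\le\omega^2+2,\qquad
D^{-5/4}|\omega^3\phi|\le\omega^4+\tfrac14D^{-5}\phi^4\le\omega^4+2D^{-2}\phi^2 .
$$
So $F\ge0$ in all cases.

To bound the mean, write $\phi(y)=\langle S,y^{\otimes3}\rangle$ with $S$ symmetric. By polarization, $\|S(\xi)\|\le C\|\xi\|$. Hence $\|S\|_F^2\le CD^2$, and
$$
\sum_i({\rm tr}\,S(e_i))^2=\max_{\|\xi\|=1}({\rm tr}\,S(\xi))^2\le CD^2.
$$
Split $\phi$ into four sums, with terms $y_iy_jy_l$, $y_i(y_j^2-1)$, $y_i^3$ and $y_i$, where the indices within a term are distinct. The terms of each sum are orthogonal, so the two bounds give $\mathbb E\phi^2\le CD^2$. Also $\mathbb E\phi=0$, $\mathbb E\|y\|^2=D$ and $\mathbb E(\|y\|^2-D)^2\le2D$. Thus $\mathbb EF\le C$.

Now consider a yes-instance. The test never accepts a no-instance, so we may run it on the polynomially many relevant multiples $(4/5)^j\phi$, $j\ge0$. We can therefore assume that the maximum of $\phi$ lies in $[4,5]$. We also rotate the coordinates beforehand, by random signs followed by a normalized Hadamard matrix. By Hoeffding's inequality, a unit maximizer $y^*$ then has $\|y^*\|_\infty\le C\sqrt{(\log D)/D}$ with high probability.

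Let $m:=\sqrt{n/\log n}/C$ with $C$ large, so that $m\|y^*\|_\infty\le\sqrt N$. There is a vertex with $|\omega-m|\le1$ and $\|y-my^*\|\le\sqrt{D/N}$. Since $\alpha_d\delta'<1$, we have $D^{\alpha_d}=o(m^2)$. At this vertex $Q\le(-2+o(1))m^4$, and the terms of $F$ not involving $Q$ are $o(D^{-\alpha_d}m^{2d})$. For large $D$ we may therefore take
$$
B=D^{-\alpha_d}m^{2d}=n^{d-\alpha_d\delta'-o(1)}.
$$
As in part (i), this gives $e_d(\delta)\ge d-\alpha_d\delta'$. Let $\delta'\downarrow\delta$. ∎

## 6 Conclusions

We have given a rounding method for UBPPs of every even degree $2d\ge4$, with the unconditional guarantee (2). It rests on the Poincaré inequality satisfied at the stable points of model (6). In time $2^{O(n^\delta)}$, the exponent of its ratio is optimal under ETH alone for $2/3\le\delta<1$ when $d=2$, and for $4/5\le\delta<1$ when $d\ge3$. For smaller $\delta$, optimality depends on hypothesis (C). Whether ETH alone gives the same lower bound in that range remains open.

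## Appendix A: The proof of Lemma 4

A symmetric tensor is determined by its form, so it suffices to study $\langle\xi,v\rangle$ for $\xi\in\mathbb R^n$. Put $M:=T(\xi)$.

**The case $d=2$.** Let $\|\xi\|=1$, and write $a_\xi,b_\xi,w_\xi$ for the inner products of $a,b,w$ with $\xi$. Put
$$
X:=\langle a,Mb\rangle+\langle a',Mb'\rangle,\qquad Z:=\tfrac12-\|Ma\|^2-\|Mb\|^2 .
$$
Since $T(a)\xi=Ma$, integration over $g$ gives
$$
\mathbb E_gw_\xi=X,\qquad \mathbb E_gw_\xi^2=X^2+Z,\qquad \mathbb E_gw_\xi^4=X^4+6X^2Z+3Z^2.
$$
These identities also hold when the square root is complex. The second one yields
$$
\mathbb E[w_\xi^2\mid a]=\mathbb E[w_\xi^2\mid b]=\tfrac12.
$$
Let $\mu:=\mathbb E\|Ma\|^2$ and $\lambda:=\mathbb E\|Ma\|^4+\mu^2$. Given $a$, the variable $\langle a,Mb\rangle$ is centered Gaussian with variance $\|Ma\|^2$, and likewise with $a$ and $b$ exchanged. Hence
$$
\mathbb EX^4=6\lambda,\qquad \mathbb EX^2Z=\mu-2\lambda,\qquad \mathbb EZ^2=\tfrac14-2\mu+2\lambda,
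$$
and so $\mathbb Ew_\xi^4=3/4$.

Changing the signs of $a,a',g$ maps $(a,b,w)$ to $(-a,b,-w)$. Changing the signs of $b,b',g$ maps it to $(a,-b,-w)$. A mixed moment of $(a_\xi,b_\xi,w_\xi)$ therefore vanishes unless its three exponents have the same parity.

We conclude that all moments of order at most four agree with those of independent centered Gaussians of variances $1,1,\frac12$, with the single exception
$$
\mathbb E[a_\xi b_\xi w_\xi]=\langle\xi,M\xi\rangle=\langle T,\xi^{\otimes3}\rangle .
$$
The first four moments of $\langle\xi,v\rangle$ are thus $0$, $1$, $\frac32\langle T,\xi^{\otimes3}\rangle$ and $3$, as required.

**The case $d\ge3$.** The vectors $g_\pm:=(a\pm b)/\sqrt2$ are independent standard Gaussians, and $\langle a,Mb\rangle=\frac12\langle g_+,Mg_+\rangle-\frac12\langle g_-,Mg_-\rangle$. For small $\xi$, Gaussian integration gives
$$
\log\mathbb Ee^{\langle\xi,v\rangle}
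=-\tfrac12\log\det(I-M^2)+\tfrac14\langle\xi,(I-M)^{-1}\xi\rangle+\tfrac12\langle\xi,(\tfrac12I-W)\xi\rangle .
$$
Since ${\rm tr}\,M^2=\langle\xi,W\xi\rangle$, this equals
$$
\frac12\|\xi\|^2+\frac14\sum_{j\ge3}\langle\xi,M^{j-2}\xi\rangle+\sum_{j\ge4,\ j\text{ even}}\frac{{\rm tr}\,M^j}j .
$$
The first three cumulants can be read off. For the others, let $U_j$ be the tensor of order $j$ with entries
$$
U_j(i_0,\dots,i_{j-1})=\big(T(e_{i_1})\cdots T(e_{i_{j-2}})\big)_{i_0i_{j-1}} .
$$
It represents the form $\langle\xi,M^{j-2}\xi\rangle$, and $U_3=T$. By (14), the map $\xi\mapsto T(\xi)$ from $\mathbb R^n$ to $\mathbb R^n\otimes\mathbb R^n$ has norm at most $1$. Applying it to the last index of $U_j$ gives $U_{j+1}$. Applying its adjoint to the first and last indices of $U_{j+1}$ gives a tensor representing ${\rm tr}\,M^j$. All these tensors, and their symmetrizations, therefore have Frobenius norm at most $\|T\|_F$. By Proposition 1(ii), $\|T\|_F\le C\sqrt r$. ∎
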